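# Joint Training in a Quadratic Transfer Model: Global Minimizers Find the Transferable Feature, and Depth Decides When They Use It

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, HaoChen, Wei and Ma (2020) study transfer with quadratic networks from a source that has $k$ interchangeable features, only one of which helps the target. They prove that joint training with weight decay fails with $n\le cd$ target examples in dimension $d$, whereas their meta-learning method MeRLin needs $O(\log k)$. We determine how far this failure extends, for global minimizers on their distributions with unlimited source data.

First, it does not extend to the representation. If $k\le d/2$, the weight decay is below a constant, and $C\log k\le n\le cd$, then the largest neuron of every minimizer is within $O((n/d)^{2/3})$ of the transferable direction. Yet the trained target head is hardly better than predicting zero.

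Second, we factor the first layer into $L$ linear layers. For large $L$, weight decay of order at most $\min(1,n/d)/L^4$, and $n$ above a multiple of $\log k$, the target risk jumps from nearly $2/3$ to nearly $0$ at
$$n=(1+o(1))\,\big(2^{1/(2L+1)}-1\big)^{L+1/2}\,d .$$
A lower bound of the form $d\,(c/L)^{L+1/2}$ holds for every depth, weight decay and task weighting. The separation from MeRLin therefore persists up to depth $(1+o(1))\log d/\log\log d$. Beyond that depth, joint training with small weight decay also needs only $O(\log k)$ examples.

## 1 Introduction

Joint training fits a large source task and a small target task with a shared feature extractor and two heads. It can fail when the source is solvable by several features and few of them transfer, because the network can fit the source with any of these and memorize the target.

Liu et al. [1] made this precise for two-layer quadratic networks. In their model joint training has constant target risk until $n$ is linear in $d$. MeRLin, which scores features by the validation loss of a fitted head, succeeds with $O(\log k)$ examples. They interpret the theorem as a failure of representation learning: the two tasks are effectively trained apart, and nothing favors the transferable feature.

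We ask whether the theorem can be strengthened in two natural directions. Can the failure of the predictor be upgraded to a failure of the features? Does it survive when the same functions are parameterized by a deeper network? Our answers are as follows.

- **The features are right even when the predictor is wrong.** Memorizing the target is slightly cheaper when the source neuron is the transferable one. The saving has order $(n/d)^{4/3}$. For small constant weight decay and $k\le d/2$, it determines the global minimizer from $O(\log k)$ examples.
- **The failure of the predictor shrinks super-exponentially with depth.** With $L$ linear layers before the activation, memorization wins for $n\le d\,(c/L)^{L+1/2}$ under every choice of hyperparameters. For large $L$ and small weight decay we locate the transition to within a factor $1+o(1)$.

In summary, our contributions are (1) a feature recovery theorem for the objective that [1] proves to fail, (2) an extension of their lower bound to all depths, and (3) a sharp transition showing where that extension ends. All statements concern global minimizers, as do those of [1].

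## 2 Setup and Preliminaries

**Distributions.** We use the distributions of [1]. Let $2\le k\le d$. In the source, $y=1$ with probability $2/3$ and $y=0$ otherwise. For $i\le k$, the coordinate $x_i$ equals $y$ times an independent random sign. The other coordinates are independent and uniform on $\{0,\pm1\}$. In the target, $x$ is uniform on $\{0,\pm1\}^d$ and $y=x_1^2$.

Each of $x_1^2,\dots,x_k^2$ solves the source, and only the first transfers. The learner has the source distribution and $n$ independent target examples. We write $\delta=n/d$.

**Models.** The first layer is $\phi=W_1\cdots W_L\in\mathbb R^{d\times m}$, where $m$ and all inner dimensions are at least $2$. Its columns $\phi_j$ are the neurons. A head $\theta$ computes $\sum_j\theta_j\langle\phi_j,x\rangle^2$. The source and target heads therefore compute $x^\top Ax$ and $x^\top Bx$, where
$$A=\phi\,\mathrm{diag}(\theta_s)\,\phi^\top,\qquad B=\phi\,\mathrm{diag}(\theta_t)\,\phi^\top .$$
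The model of [1] is $L=1$. Increasing $L$ adds no new functions.

Let $R_s(A)$ and $R_t(B)$ be the population squared losses, and let $\widehat R(B)$ be the empirical target loss. The zero predictor has $R_t(0)=2/3$.

**Joint training.** For $\lambda>0$ and $\alpha\in(0,1)$, joint training minimizes
$$(1-\alpha)R_s(A)+\alpha\widehat R(B)+\lambda\Omega,\qquad \Omega=\|\theta_s\|^2+\|\theta_t\|^2+\sum_{l=1}^L\|W_l\|_F^2 .$$
Put $\lambda_s=\lambda/(1-\alpha)$, $\lambda_t=\lambda/\alpha$ and $\bar\lambda=\max(\lambda_s,\lambda_t)$. Dividing by $\lambda$ gives the equivalent objective
$$J=R_s(A)/\lambda_s+\widehat R(B)/\lambda_t+\Omega .$$
A *minimizer* is always a global one, and it exists by coercivity. The letters $c,C$ denote positive universal constants, $\|\cdot\|_*$ is the nuclear norm, and $\xi\in(0,1)$ is a failure probability.

## 3 Joint Training Learns the Transferable Feature

The following theorem concerns exactly the network and objective of [1, Theorem 1].

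**Theorem 1.** *Let $L=1$, $k\le d/2$, $\bar\lambda\le c$ and $C\log(k/\xi)\le n\le cd$. With probability at least $1-\xi$, every minimizer has the following properties.*

- *Let $v$ be the unit vector along its neuron of largest norm. Then, up to sign,*
$$\|v-e_1\|\le C\delta^{2/3},\qquad\text{and}\qquad R_t(vv^\top)\le C\delta^{4/3}.$$
- *Its trained target head has $R_t(B)\ge 2/3-C\delta^{2/3}$.*

Keeping the largest neuron and normalizing it thus gives an accurate target predictor with no further data. The theorem is consistent with the formal statement in [1], which concerns the trained head. It shows that this statement cannot be upgraded to one about the features.

The order $\log k$ is optimal for any learner. Suppose the transferable index is uniform in $\{1,\dots,k\}$. The source and the target inputs are independent of it, and the labels take at most $2^n$ values. So the index is identified with probability at most $2^n/k$.

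**Why the right neuron is selected.** In suitable units, memorizing the target costs $\eta\approx\delta^{2/3}$. Giving the source neuron a small target weight $\gamma$ costs only $\gamma^2/3$, because the source has already paid for that neuron. If the neuron is $e_1$, this shrinks all the labels to be memorized and saves $2\eta\gamma/3$. The net gain is $\eta^2/3$, attained at $\gamma=\eta$.

Two effects could hide this gain. The spectrum of the data determines the memorization cost only to within $\delta^{7/6}\gg\eta^2$. The source head can also gain an amount of order $\eta^2$ by using the memorizing neuron. The proof in Section A.2 controls both.

## 4 How Depth Limits the Failure of Joint Training

Write $q=2L+1$ and
$$\delta_L=\big(2^{1/q}-1\big)^{q/2}.$$
We first extend the lower bound of [1] to every depth.

**Theorem 2.** *With probability at least $1-2e^{-cd}$, the following holds for all $L\ge1$, $\lambda>0$ and $\alpha\in(0,1)$. Every minimizer has $R_t(B)\ge1/6$ if either*

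- *(a) $n\le c\,d\,(5q)^{-q/2}$, or*
- *(b) $\lambda_s\le c$ and $n\le c\lambda_sd$.*

The next theorem shows that (a) has the right dependence on depth, and it identifies the exact threshold for small weight decay.

**Theorem 3.** *For each $\epsilon\in(0,1)$ there is $L_0$ with the following property. Let $L\ge L_0$, $n\ge C\epsilon^{-2}\log(k/\xi)$ and $\bar\lambda\le\min(1,\delta)/L^4$. With probability at least $1-\xi$, every minimizer satisfies*
$$R_t(B)\ \ge\ \tfrac23-C\sqrt{(\log L)/L}\qquad\text{if } n\le(1-\epsilon)\,\delta_Ld,$$
$$R_t(B)\ \le\ C\bar\lambda\,(1+d/n)\qquad\text{if } n\ge(1+\epsilon)\,\delta_Ld .$$

Theorem 2(b) shows that the restriction on the weight decay reflects a real obstruction. Among weight decays with $\lambda_s\le c$, success at any depth requires $\lambda_s=O(n/d)$.

**Where the threshold comes from.** A neuron with unit direction and output weights $(a,b)$ costs a multiple of $(a^2+b^2)^{1/q}$. Sharing $e_1$ between the tasks costs $2^{1/q}$. Fitting the source and memorizing the target costs about $1+\delta^{2/q}$. These agree at $\delta=\delta_L$. The work in Section A.4 is to exclude every intermediate solution, at any width.

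**Corollary 1.** *Fix $\epsilon\in(0,1)$ and let $d$ be large.*

- *If $L\le(1-\epsilon)\log d/\log\log d$ and $n\le d^{\epsilon/2}$, then with probability at least $1-2e^{-cd}$ every minimizer has $R_t(B)\ge1/6$, for all $\lambda$ and $\alpha$.*
- *If $L\ge(1+\epsilon)\log d/\log\log d$, $n\ge C\log(k/\xi)$ and $\bar\lambda\le\min(1,\delta)/L^4$, then with probability at least $1-\xi$ every minimizer has $R_t(B)\le C\bar\lambda(1+d/n)$.*

*Proof.* In the first case $(5q)^{q/2}\le d^{1-\epsilon+o(1)}$, so Theorem 2(a) applies. In the second, $\delta_L\le q^{-q/2}\le L^{-L}\le1/d$, so Theorem 3 applies with $\epsilon=1/2$. ∎

**The gain comes from transfer.** Depth does not help training on the target alone. Let $P$ be the projection onto the span of the target inputs. A target-only minimizer has $W_1=PW_1$, and hence $B=PBP$. Lemmas 1 and 3 below then give
$$R_t(B)\ge\tfrac29\|B-e_1e_1^\top\|_F^2\ge\tfrac29\big(1-\|Pe_1\|^4\big)\ge\tfrac15$$
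for $n\le cd$ at every depth, with probability at least $1-2e^{-cd}$.

## 5 Additional Related Work

The closest work is [1]. We take from it the model, the AM–GM evaluation of the penalty, and the comparison with a network that memorizes the target. Weighing the norm of a memorizing solution against that of a useful feature is also central to Sagawa et al. [2].

Multi-output weight decay is known to act as a group penalty that encourages neuron sharing [3, 4]. Lippl and Lindsey [4] derive such penalties for diagonal and ReLU networks and study the resulting sample efficiency experimentally. Parkinson et al. [5] show that linear layers before the activation induce a Schatten penalty and a bias toward low rank. We use that mechanism, through the inequality of [6]. To our knowledge, neither feature recovery in the memorizing regime nor the threshold $\delta_L$ has been established before.

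Experiments show that useful features can survive under a poor last layer [7]. They also show that a small auxiliary task can preserve a rule that the output does not follow [8]. Theorem 1 proves a related phenomenon for joint training. Guarantees for representation learning [9] and for train–validation splitting [10] rely on many source tasks. Recent analyses of fine-tuning [11, 12] concern diagonal linear networks trained in two stages.

## 6 Conclusion

In the model of [1], with small weight decay, the failure of joint training lies in its target head. The transferable feature is selected from the optimal order of samples, and enough linear layers make the head use it. The linear-in-$d$ lower bound extends to depth $L$ with a loss of $L^{-(1+o(1))L}$, and this loss is necessary.

Several questions remain open. We do not analyze gradient descent, finite source samples or additional nonlinear layers. Theorem 1 assumes $k\le d/2$, and the constant in Theorem 3 is shown to be sharp only as $L\to\infty$.

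## References

[1] H. Liu, J. Z. HaoChen, C. Wei, T. Ma. Meta-learning transferable representations with a single target domain. arXiv:2011.01418, 2020.

[2] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. ICML, 2020.

[3] J. Shenouda, R. Parhi, K. Lee, R. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. JMLR, 2024.

[4] S. Lippl, J. Lindsey. Inductive biases of multi-task learning and finetuning: multiple regimes of feature reuse. NeurIPS, 2024.

[5] S. Parkinson, G. Ongie, R. Willett. ReLU neural networks with linear layers are biased towards single- and multi-index models. arXiv:2305.15598.

[6] F. Shang et al. A unified scalable equivalent formulation for Schatten quasi-norms. Mathematics, 2020.

[7] P. Kirichenko, P. Izmailov, A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. ICLR, 2023.

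[8] Y. Chen. Auxiliary tasks determine the retention of learned rules under shortcut learning. arXiv:2612.42114.

[9] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. arXiv:2002.09434.

[10] N. Saunshi, A. Gupta, W. Hu. A representation learning perspective on the importance of train-validation splitting in meta-learning. ICML, 2021.

[11] N. Anguita et al. A theory of how pretraining shapes inductive bias in fine-tuning. arXiv:2602.20062.

[12] A. Declèves, E. Boursier, N. Flammarion. Statistical benefits of fine-tuning from pretrained initialization in diagonal linear networks. arXiv:2609.34756.

[13] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Missing Details in Sections 3 and 4

### A.1 Shared Lemmas

Let $D$ be the diagonal matrix with $k$ entries $1$ followed by $d-k$ entries $2/3$, and let $\mu(A)=\mathrm{tr}(DA)$. Let $N(A)$ be $A$ with its first $k$ diagonal entries set to zero. Note that $|\mu(A)|\le\|A\|_*$.

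**Lemma 1.** *For symmetric $A$ and $B$,*
$$\tfrac23(1-\mu(A))^2+\tfrac17\|N(A)\|_F^2\ \le\ R_s(A)\ \le\ 3\|A-e_1e_1^\top\|_*^2,$$
$$\max\Big\{\tfrac23(1-\|B\|_*)_+^2,\ \tfrac29\|B-e_1e_1^\top\|_F^2\Big\}\ \le\ R_t(B)\ \le\ 3\|B-e_1e_1^\top\|_*^2 .$$
*Also $R_s(ae_1e_1^\top)=\frac23(1-a)^2$. For every unit vector $v$ there is $i\le k$ such that, up to the sign of $v$, $\|v-e_i\|^2\le2\|N(vv^\top)\|_F^2$.*

*Proof.* On the source, given $y=1$, the variable $x^\top Ax$ has mean $\mu(A)$. Its variance is
$$\tfrac29\sum_{i>k}A_{ii}^2+2\sum_{i\ne j}D_{ii}D_{jj}A_{ij}^2\ \ge\ \tfrac29\|N(A)\|_F^2 .$$
Since $y=1$ has probability $2/3$, the source lower bound follows. On the target, $\mathbb E[x^\top Bx\mid y=1]\le\|B\|_*$, and $\mathrm{Var}(x^\top Mx)\ge\frac29\|M\|_F^2$ for symmetric $M$. These give the target lower bounds.

Under both distributions $y=x_1^2$ and $\mathbb E\langle v,x\rangle^4\le3\|v\|^4$. The upper bounds follow from the triangle inequality over an eigendecomposition, and the formula for $R_s(ae_1e_1^\top)$ is immediate. Finally,
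$$\|N(vv^\top)\|_F^2=1-\sum_{i\le k}v_i^4\ge1-\max_{i\le k}|v_i|,$$
and $\|v-e_i\|^2=2(1-v_i)$. ∎

Put $p=2/q$ and $K=(L+\frac12)2^{1/q}$, so that $q/2\le K\le L+1$. Differentiation gives, for $r>0$,
$$\min_{g>0}\big(Lg^{1/L}+r^2/g^2\big)=Kr^{p},\quad\text{attained at } g^{1/L}=(2r^2)^{1/q}.\tag{1}$$

**Lemma 2.** *Let $G=\phi\phi^\top$. Then*
$$\Omega\ \ge\ L\,\mathrm{tr}\,G^{1/L}+\|\theta_s\|^2+\|\theta_t\|^2\ \ge\ K\big(\|A\|_*^2+\|B\|_*^2\big)^{1/q}.$$
*Conversely, for unit vectors $v_0,v_1$, the pair $A=\sum_ja_jv_jv_j^\top$, $B=\sum_jb_jv_jv_j^\top$ is realized with $\Omega=K\sum_j(a_j^2+b_j^2)^{1/q}$.*

*Proof.* The first inequality is the known bound $\sum_l\|W_l\|_F^2\ge L\sum_i\sigma_i(W_1\cdots W_L)^{2/L}$; see [6] and [5, Section 2.1]. The second follows from (1), from $\mathrm{tr}\,G^{1/L}\ge(\mathrm{tr}\,G)^{1/L}$, and from $\|A\|_*\le\|\theta_s\|\,\mathrm{tr}\,G$ and its analogue for $B$.

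For the converse, omit any neuron with $a_j=b_j=0$, and let $g_j$ attain (1) for $r^2=a_j^2+b_j^2$. Give $W_1$ the columns $g_j^{1/(2L)}v_j$. Make the other layers diagonal with entries $g_j^{1/(2L)}$, and use head weights $a_j/g_j$ and $b_j/g_j$. ∎

Let $X\in\mathbb R^{n\times d}$ hold the target inputs, and let $X_{[k]}$ be its first $k$ columns. Write $\widehat{\mathbb E}$ for the sample average and $\bar y=\widehat{\mathbb E}y$. Define
$$\rho=\min\{\|w\|^2:\ \langle w,x\rangle^2=y\text{ on the sample}\},\qquad\hat\delta=n\bar y/\|X\|^2,\qquad\nu=3y-2 .$$
Let $w$ attain $\rho$. Since $Pe_1$ is feasible and $\|Xw\|^2=n\bar y$, we have $\hat\delta\le\rho\le\|Pe_1\|^2\le1$. If $X$ has rank $n$ and smallest singular value $s_{\min}$, then $\|Pe_1\|^2\le n\bar y/s_{\min}^2$.

When $\bar y>0$, every vector $u$ and symmetric matrix $M$ satisfy
$$\widehat{\mathbb E}\langle u,x\rangle^2\le\bar y\|u\|^2/\hat\delta,\qquad\widehat{\mathbb E}|x^\top Mx|\le\bar y\|M\|_*/\hat\delta.\tag{2}$$
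Note also that $\nu y=y$ and $-2\le\nu\le1$.

**Lemma 3.** *If $\varepsilon\le1/10$ and $n\ge C\varepsilon^{-2}\log(k/\xi)$, then the following hold with probability at least $1-\xi$.*

- *$\|X\|\le\sqrt{2d/3}\,(1+C\sqrt\delta)$, and $s_{\min}\ge\sqrt{2d/3}\,(1-C\sqrt\delta)$ if $n\le d$.*
- *$\|X_{[k]}\|\le\sqrt{2/3}\,(\sqrt k+C\sqrt n)$.*
- *$|\bar y-\frac23|\le\varepsilon$, and $|\widehat{\mathbb E}[\nu x_i^2]|\le\varepsilon$ for $2\le i\le k$.*

*Separately, if $n\le cd$, then $\|Pe_1\|^2\le2\delta$ with probability at least $1-2e^{-cd}$.*

*Proof.* By [13, Theorem 4.6.1], an $r\times n$ matrix with independent, centered, isotropic rows of bounded sub-Gaussian norm has its $n$ singular values in $\sqrt r\pm C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$. Apply this to $\sqrt{3/2}\,X^\top$ and $\sqrt{3/2}\,X_{[k]}^\top$ with $t=\sqrt n$. The third item follows from Hoeffding's inequality and a union bound, since $\mathbb E[\nu x_i^2]=0$ for $i\ne1$. Taking $t$ to be a small multiple of $\sqrt d$ gives $s_{\min}^2\ge d/2$, which proves the last claim. ∎

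### A.2 Proof of Theorem 1

We work on the event of Lemma 3. In this subsection, $o(1)$ denotes a quantity bounded by a universal function of $(\varepsilon,\bar\lambda,\delta)$ that tends to zero with them, and $o(Z)$ means $o(1)Z$. At the end we fix $\varepsilon$ and $c$ as small constants. Both $\rho$ and $\hat\delta$ equal $(1+o(1))\delta$. Put $\eta=\rho^{2/3}$.

For the nonzero neurons of a minimizer, write
$$v_j=\phi_j/\|\phi_j\|,\qquad a_j=\theta_{s,j}\|\phi_j\|^2,\qquad b_j=\theta_{t,j}\|\phi_j\|^2,\qquad r_j=(a_j^2+b_j^2)^{1/2}.$$
Each neuron is optimally scaled. By (1), $\|\phi_j\|^2=2^{1/3}r_j^{2/3}$ and
$$J/K=\frac{R_s(A)}{K\lambda_s}+\frac{\widehat R(B)}{K\lambda_t}+\sum_jr_j^{2/3}.$$

**Step 1: a competitor.** Let $\mu_*$ minimize $\frac{2(1-\mu)^2}{3K\lambda_s}+|\mu|^{2/3}$, and let $S$ be the minimum value. Then $S\le1$, so $\mu_*=1+o(1)$. Take
$$A=\mu_*e_1e_1^\top,\qquad B=\eta\,e_1e_1^\top+(1-\eta)\,ww^\top .$$
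This interpolates the target sample. By Lemma 2, the minimum of $J$ satisfies
$$J/K\le S+(\mu_*^2+\eta^2)^{1/3}-\mu_*^{2/3}+\eta(1-\eta)^{2/3}\le S+\eta-(\tfrac13-o(1))\eta^2.\tag{3}$$

**Step 2: the source neuron.** Let neuron $0$ have the largest $|a_j|$, and put $\sigma=\sum_{j\ne0}r_j^{2/3}$. Since $J/K\le1+\eta$, Lemma 1 gives $\mu:=\mu(A)=1+o(1)$. Also
$$\mu\le\sum_j|a_j|\le|a_0|^{1/3}(1+\eta),\qquad r_0^{2/3}+\sigma\le1+\eta .$$
Hence $|a_0|=1+o(1)$, $b_0=o(1)$ and $\sigma=o(1)$.

Put $\omega_j=v_j^\top Dv_j\in[\frac23,1]$ and $T=\sum_{j\ne0}\omega_j|a_j|\le\sigma^{3/2}$. As $\mu=\sum_j\omega_ja_j$, we have $a_0>0$ and $\mu\le a_0+T$. Concavity then gives
$$r_0^{2/3}\ge a_0^{2/3}+(\tfrac13-o(1))b_0^2\ge\mu^{2/3}-(\tfrac23+o(1))T+(\tfrac13-o(1))b_0^2 .$$
Let $Q=\big(\frac17\|N(A)\|_F^2+\widehat R(B)\big)/(K\bar\lambda)$. Combining the last display with Lemma 1, the definition of $S$, and (3),
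$$Q+(\tfrac13-o(1))b_0^2+\sigma-(\tfrac23+o(1))T\ \le\ \eta-(\tfrac13-o(1))\eta^2.\tag{4}$$
Since $T=o(\sigma)$, it follows that $\sigma\le(1+o(1))\eta$ and $Q+b_0^2\le C\eta$.

Next, $\|A-a_0v_0v_0^\top\|_F\le\sigma^{3/2}$. By Lemma 1 there is $i\le k$ such that, after choosing the sign of $v_0$,
$$\zeta^2:=\|v_0-e_i\|^2\le C(\bar\lambda Q+\eta^3).\tag{5}$$
Our goal is to show that $i=1$.

**Step 3: the memorizing neuron.** By (2) and $|x_i|\le1$,
$$\tau_0:=\widehat{\mathbb E}\Big|y-b_0x_i^2-\sum_{j\ne0}b_j\langle v_j,x\rangle^2\Big|\le\widehat R(B)^{1/2}+|b_0|\big(2\zeta\hat\delta^{-1/2}+\zeta^2/\hat\delta\big).$$
Multiply by $\eta$, and use $|b_0|\le C\sqrt\eta$ and $\hat\delta=(1+o(1))\eta^{3/2}$. With (5), this gives
$$\eta\tau_0\le C\big(\eta\sqrt{\bar\lambda Q}+\eta^{1/4}|b_0|\zeta+\zeta^2\big)=o(Q+b_0^2+\eta^2).$$
In particular $\tau_0=o(1)$, and (2) forces $\sum_{j\ne0}|b_j|\ge(1-o(1))\rho$.

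Let neuron $1$ have the largest $|b_j|$ among $j\ne0$, and put $\sigma'=\sigma-r_1^{2/3}$. We have $\sum_{j\ne0}|b_j|\le|b_1|^{1/3}\sigma$ and $\sigma\le(1+o(1))\rho^{2/3}$. Therefore
$$|b_1|=(1+o(1))\rho,\qquad r_1=(1+o(1))\rho,\qquad\sigma'=o(\eta).$$
By (2), the remaining neurons contribute at most $\sigma'^{3/2}/\hat\delta=o(\sigma')/\eta$ to the average absolute prediction. Define
$$Z=Q+b_0^2+\sigma'+\eta^2,\qquad\tau=\widehat{\mathbb E}\big|y-b_0x_i^2-b_1\langle v_1,x\rangle^2\big| .$$
We have shown that $\eta\tau=o(Z)$. Since $Z\le C\eta$, also $\tau=o(1)$.

It follows that $b_1>0$ and $b_1\widehat{\mathbb E}\langle v_1,x\rangle^2=\bar y+o(1)$. Applying (2) to $Pv_1$ gives $\|Pv_1\|=1-o(1)$. The first $k$ coordinates of a unit vector in the row space of $X$ have norm at most $\|X_{[k]}\|/s_{\min}\le2^{-1/2}+o(1)$, because $k\le d/2$. Hence $\omega_1\le\frac56+o(1)$.

By concavity, $r_1^{2/3}\ge b_1^{2/3}+(\frac13-o(1))a_1^2/\eta^2$. Also $T\le\omega_1|a_1|+\sigma'^{3/2}$. Minimizing the resulting quadratic in $|a_1|$ gives
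$$r_1^{2/3}-(\tfrac23+o(1))T\ \ge\ b_1^{2/3}-\tfrac{25}{108}\eta^2-o(Z).\tag{6}$$

**Step 4: comparison with the cheapest memorizer.** Let $z=\sqrt{b_1}\,Xv_1\in\mathbb R^n$. Let $z'$ have entries $\pm\sqrt{y_l}$, with signs matching those of $z$. Put $H=(XX^\top)^{-1}$. Then $b_1\ge z^\top Hz$, and $\rho\le z'^\top Hz'$ by the definition of $\rho$.

Lemma 3 gives $\|\frac{2d}3H-I\|\le C\sqrt\delta$, so
$$\rho-b_1\le\frac3{2d}\Big(\|z'\|^2-\|z\|^2+C\sqrt\delta\,\|z'-z\|\,\|z'+z\|\Big).$$
Here $\|z'+z\|^2\le Cn$. Since $(z'_l-z_l)^2\le|y_l-z_l^2|$, we also have $\|z'-z\|^2\le n(|b_0|+\tau)$.

Let $\chi_i=\widehat{\mathbb E}[\nu x_i^2]/\bar y$. Then $\chi_1=1$, and $\chi_i=o(1)$ for $i\ne1$. Because $\nu y=y$ and $-2\le\nu\le1$,
$$\|z'\|^2-\|z\|^2\le\sum_l\nu_l(y_l-z_l^2)\le n\big(\bar y\chi_ib_0+2\tau\big).$$
Finally, $\sqrt{\delta(|b_0|+\tau)}\le\delta^{1/6}(|b_0|+\tau)+\delta^{5/6}$, and $\delta^{5/6}=o(\eta)$. Altogether,
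$$(1-b_1/\rho)_+\le(|\chi_i|+o(1))|b_0|+C\tau+o(\eta).$$
Since $b_1=(1+o(1))\rho$ and $\eta|b_0|\le Z$, this yields
$$b_1^{2/3}\ge\eta-\tfrac23|\chi_i|\,\eta|b_0|-o(Z).\tag{7}$$

**Step 5: conclusion.** Substitute (6) and (7) into (4). We obtain
$$\frac Z{10}\ \le\ Q+\sigma'+\tfrac13b_0^2+\tfrac{11}{108}\eta^2\ \le\ \tfrac23|\chi_i|\,\eta|b_0|+o(Z).$$
If $i\ne1$, the right side is $o(Z)$, which is impossible because $Z>0$. So $i=1$.

The same inequality, with $|b_0|\le\sqrt Z$, now gives $Z\le C\eta^2$. Hence $\zeta\le C\eta$ by (5), and $\|B\|_*\le|b_0|+\sigma^{3/2}\le C\eta$. Neuron $0$ has the largest norm, since $r_0=1+o(1)$ and $\sigma=o(1)$. Lemma 1 gives both risk bounds. ∎

### A.3 Proof of Theorem 2

**Lemma 4.** *For all $L,\lambda,\alpha$, every minimizer satisfies $(1+\|B\|_*^2)^{1/q}\le1+\rho^p$.*

*Proof.* Let $a=\min(1,\|A\|_*)$. Lemmas 1 and 2 give
$$J\ge\frac{2(1-a)^2}{3\lambda_s}+K\big(a^2+\|B\|_*^2\big)^{1/q}.\tag{8}$$
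The competitor $(ae_1e_1^\top,ww^\top)$ has value $\frac{2(1-a)^2}{3\lambda_s}+Ka^p+K\rho^p$. Hence $(a^2+\|B\|_*^2)^{1/q}-a^p\le\rho^p$. By concavity the left side is nonincreasing in $a$, so the inequality also holds with $a=1$. ∎

*Proof of Theorem 2.* Both conditions imply $n\le cd$, so we may assume $\rho\le\|Pe_1\|^2\le2\delta$. By Lemma 1 it suffices to show that $\|B\|_*\le1/2$.

Under (a), Lemma 4 gives
$$\log(1+\|B\|_*^2)\le q(2\delta)^p\le\tfrac15<\log\tfrac54,$$
as required.

Under (b), suppose that $\|B\|_*>1/2$. The function $a\mapsto K(a^2+\frac14)^{1/q}$ is $2$-Lipschitz on $[0,1]$. So (8) gives
$$J\ge K(5/4)^{1/q}-2\lambda_s\ge K+\tfrac1{10}-2\lambda_s .$$
For a constant $t\ge1$, let $z=e_1+(t-1)Pe_1$. Then $Xz=tXe_1$ and $\|z-e_1\|\le t\sqrt{2\delta}$. The single neuron with $A=zz^\top$ and $B=zz^\top/t^2$ interpolates the target. When $t\sqrt{2\delta}\le1$, Lemmas 1 and 2 bound its value by
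$$Ct^2\delta/\lambda_s+K\big(\|z\|^4(1+t^{-4})\big)^{1/q}\le K+C\big(t^2\delta/\lambda_s+t\sqrt\delta+t^{-4}\big).$$
Choosing $t$ large and then $c$ small makes this less than $K+\frac1{10}-2\lambda_s$, a contradiction. ∎

### A.4 Proof of Theorem 3

We work on the event of Lemma 3 with $\varepsilon=\epsilon/20$, and take $L$ large in terms of $\epsilon$. Then $\hat\delta\ge c\min(1,\delta)$, so $\bar\lambda/\hat\delta\le CL^{-4}$. Since $\delta_L\to0$, Lemma 3 gives the following in the two regimes of the theorem.

- **Lower regime** ($\delta\le(1-\epsilon)\delta_L$). Here $\rho\le(1-\epsilon/2)\delta_L$ and $\hat\delta\ge\rho/2$. Put $\delta_*=\rho$.
- **Upper regime** ($\delta\ge(1+\epsilon)\delta_L$). Here $\hat\delta\ge(1+\epsilon/2)\delta_L$. Put $\delta_*=\delta_L$.

Let $\Gamma=K\delta_*^p$. Note that $K+K\delta_L^p=K2^{1/q}$ and $\frac13\le K\delta_L^p\le1$. The competitors $(e_1e_1^\top,ww^\top)$ and $(e_1e_1^\top,e_1e_1^\top)$ show that, in either regime,
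$$J\le K+\Gamma\le K2^{1/q}\le L+2.\tag{9}$$

**Step 1: splitting off the top direction.** Let $g$ be the largest eigenvalue of $G$, with unit eigenvector $v$. Let $g'$ be the sum of the other eigenvalues, and let $\Pi=I-vv^\top$.

By the polar decomposition of $\phi$, we can write $A=G^{1/2}M_sG^{1/2}$ and $B=G^{1/2}M_tG^{1/2}$. Here $M_s,M_t$ are symmetric, with $\|M_s\|_F\le\|\theta_s\|$ and $\|M_t\|_F\le\|\theta_t\|$. Put
$$a=v^\top Av,\qquad b=v^\top Bv,\qquad B'=\Pi B\Pi,$$
$$h^2=\|M_s\|_F^2+\|M_t\|_F^2-(v^\top M_sv)^2-(v^\top M_tv)^2 .$$
Since $\|\Pi G^{1/2}\|_F^2=g'$,
$$\|\Pi Bv\|\le h\sqrt{gg'},\qquad\|B'\|_*\le hg',\tag{10}$$
and the same bounds hold for $A$. Lemma 2, the inequality $\mathrm{tr}\,G^{1/L}\ge g^{1/L}+g'^{1/L}$, and (1) give
$$J\ge\frac{R_s(A)+\widehat R(B)}{\bar\lambda}+K(a^2+b^2)^{1/q}+Lg'^{1/L}+h^2.\tag{11}$$
In particular $a^2+b^2\le2$.

**Step 2: the top direction solves the source.** By (9) and Lemma 2, $g\le e^2$ and $\mathrm{tr}\,G^{1/L}\le2$. Also $R_s(A)\le(L+2)L^{-4}$, so $\mu(A)\ge1-CL^{-3/2}$. Therefore
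$$\tfrac12\le\|A\|_*\le\|\theta_s\|\,\mathrm{tr}\,G\le2\sqrt{L+2}\;g^{1-1/L}.$$
This gives $g\ge1/L$, and so $Lg^{1/L}\ge L-\log L$. Since $Lg^{1/L}+Lg'^{1/L}+h^2\le L+2$, we get $h^2\le2+\log L$ and $g'\le2^{-L}$.

By (10), both $\|A-avv^\top\|_*$ and $\|B-bvv^\top\|_*$ are at most $Ch\sqrt{g'}$. Hence $a\ge1-CL^{-3/2}$. Using concavity and $a^2+b^2\le2$,
$$K(a^2+b^2)^{1/q}\ge Ka^p+b^2/4\ge K-CL^{-3/2}+b^2/4 .$$
So (9) and (11) imply
$$\frac{R_s(A)+\widehat R(B)}{\bar\lambda}+\frac{b^2}4+Lg'^{1/L}+h^2\ \le\ \Gamma+CL^{-3/2}\ \le\ 2.\tag{12}$$

Define
$$s=\sqrt{\bar\lambda/\hat\delta}+h\sqrt{g'/\hat\delta}.$$
By (12) and Lemma 1, there is $i\le k$ such that, up to the sign of $v$,
$$\|v-e_i\|+|1-a|\le C\big(\sqrt{\bar\lambda}+h\sqrt{g'}\big)=Cs\sqrt{\hat\delta}.$$
Now expand $x^\top Bx=b\langle v,x\rangle^2+2\langle v,x\rangle\langle\Pi Bv,x\rangle+x^\top B'x$. By (2), the sample second moments of $\langle v-e_i,x\rangle$ and $\langle\Pi Bv,x\rangle$ are at most $Cs^2$. Also $\widehat R(B)\le2\bar\lambda\le2s^2$. Cauchy–Schwarz then gives
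$$\widehat{\mathbb E}\big|y-bx_i^2-x^\top B'x\big|\le C(s+s^2).\tag{13}$$

**Step 3: the case $g'\le L^{-4}\hat\delta$.** Here $s\le CL^{-2}$. By (2) and (10), $\widehat{\mathbb E}|x^\top B'x|\le hg'/\hat\delta\le s$. So $\widehat{\mathbb E}|y-bx_i^2|\le Cs$.

Averaging against $\nu$ gives $|\bar y-b\,\widehat{\mathbb E}[\nu x_i^2]|\le Cs$. By Lemma 3 and $|b|\le\sqrt2$, this forces $i=1$ and $|1-b|\le Cs$. Therefore
$$\|B-e_1e_1^\top\|_*\le Cs,\qquad K(a^2+b^2)^{1/q}\ge K2^{1/q}-Cs.\tag{14}$$

In the lower regime,
$$J\le K+K\delta_L^p(1-\epsilon/2)^p\le K2^{1/q}-c\epsilon/L .$$
This contradicts (11) and (14), so this case does not occur there.

In the upper regime, (9), (11) and (14) give $Lg'^{1/L}\le Cs$. Since $\hat\delta\ge\delta_L\ge(\log2/q)^{q/2}$ and $s\le CL^{-2}$,
$$g'/\hat\delta\le C\sqrt L\,(Cs)^L\le s^2/16 .$$
As $h\le2$, the definition of $s$ yields $s\le2\sqrt{\bar\lambda/\hat\delta}$. By (14) and Lemma 1,
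$$R_t(B)\le C\bar\lambda/\hat\delta\le C\bar\lambda(1+d/n).$$

**Step 4: the case $g'>L^{-4}\hat\delta$.** If $\Gamma<1/L$, we are in the lower regime. Lemma 4 then gives $\log(1+\|B\|_*^2)\le q\Gamma/K\le2/L$, and Lemma 1 proves the claimed risk bound. So assume $\Gamma\ge1/L$.

We have $g'\ge\delta_*/(2L^4)$ and $\frac1L-p=\frac1{Lq}$. Hence
$$\frac{Lg'^{1/L}}{\Gamma}\ge\frac LK\,(2L^4)^{-1/L}\Big(\frac\Gamma K\Big)^{1/(2L)}\ge1-\frac{C\log L}L .$$
The lower eigenvalues thus use almost all of the budget in (12), and what remains gives
$$b^2+h^2\le C(\log L)/L.\tag{15}$$
Consequently $\|B\|_*\le|b|+Ch\sqrt{g'}\le C\sqrt{(\log L)/L}$. By Lemma 1, this proves the theorem in the lower regime.

It remains to exclude this case in the upper regime, where $\Gamma\ge1/3$. By (12),
$$g'\le\Big(\frac{\Gamma+CL^{-3/2}}L\Big)^L\le2\Big(\frac KL\Big)^L\delta_L^{1-1/q}\le C\sqrt L\,\delta_L\le C\sqrt L\,\hat\delta .$$
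Together with (15), this shows that $|b|+s\le CL^{-1/4}\sqrt{\log L}$, which tends to zero.

Then (13) and (2) give, for large $L$,
$$\|B'\|_*\ge\big(1-CL^{-1/4}\sqrt{\log L}\big)\hat\delta\ge(1+\epsilon/4)\,\delta_L .$$
By (10) and (1),
$$Lg'^{1/L}+h^2\ge K\|B'\|_*^p\ge\Gamma(1+\epsilon/4)^p\ge\Gamma+c\epsilon/L .$$
This contradicts (12) for large $L$. The upper regime therefore always falls under Step 3, which completes the proof. ∎
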